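# No Small Summary Is Enough: The Bit Complexity of Reward-Free Reinforcement Learning in Linear MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In parallel reward-free reinforcement learning (RL), agents explore an environment and report to a server, which must later plan for any reward it is given. Existing algorithms for linear Markov decision processes (MDPs) upload and store raw trajectories. We determine how far this information can be compressed. With $d$ features, $A$ actions and horizon $H\le d$, we prove that $\tilde\Theta(Ad^3H^3/\epsilon^2)$ bits are necessary and sufficient to plan $\epsilon$-optimally for all linear rewards. If the total reward is at most one, the answer is $\tilde\Theta(Ad^3H^2/\epsilon^2)$, even for $H>d$, and it extends to two-player zero-sum Markov games. The lower bounds hold for any number of agents, rounds and exploration policies. A reward known in advance needs only $\tilde O(dH)$ bits.

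## 1 Introduction

Reward-free RL collects data before the reward is known and plans afterwards. Cisneros-Velarde, Lyu, Koyejo and Kolar (2023) showed that the first phase parallelizes well in linear MDPs: $P$ agents following one policy learn almost $P$ times faster than one agent. Their algorithm, RF-POLSVI, sends every trajectory to a server, which keeps them all. They close by asking what more coordinated designs could gain, in communication among other resources.

There are good reasons to expect large savings. In a tabular MDP, transition counts can replace the data, and their length grows like $\log(1/\epsilon)$. In a linear MDP with a known reward, $H$ vectors in $\mathbb R^d$ describe an optimal policy, and agents can learn without sharing trajectories (Liang et al., 2026). Moreover, withholding the reward does not change how the sample complexity depends on $d$ and $\epsilon$ (Wagenmaker et al., 2022). This leads to our question: *how many bits must pass from the exploration phase to the planning phase?*

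We show that the expected savings do not exist. In its dependence on $A$, $d$ and $\epsilon$, the smallest possible summary is as large as the raw data of a sample-optimal algorithm. This includes the features of the actions that were never taken.

Section 2 defines the problem. Section 3 treats a single stage. Section 4 states the upper and lower bounds, and the appendices contain the proofs.

**Contributions.** Up to logarithmic factors, and under the mild conditions of Theorem 4.4, we prove the following bounds.

| Setting | Bits necessary | Bits sufficient |
|---|---|---|
| Rewards in $[0,1]$, $H\le d$ | $Ad^3H^3/\epsilon^2$ | $Ad^3H^3/\epsilon^2$ |
| Rewards in $[0,1]$, any $H$ | $Ad(d^2+H)H^3/\epsilon^2$ | $Ad^2(d+H)H^3/\epsilon^2$ |
| Total reward at most 1 | $Ad^3H^2/\epsilon^2$ | $Ad^3H^2/\epsilon^2$ |
| Games, total reward at most 1 | $A_1A_2d^3H^2/\epsilon^2$ | $A_1A_2d^3H^2/\epsilon^2$ |

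- The lower bounds hold even if the agents know the MDP exactly. They therefore apply to the communication of every parallel protocol and to the final memory of every sequential algorithm.
- The upper bounds are attained by a weighted replay buffer. It can be formed from the data of RF-POLSVI, so a single exploration policy is compatible with the best summary size.

### 1.1 Related Works

**Reward-free and parallel RL.** Wang et al. (2020) and Wagenmaker et al. (2022) bound the number of episodes in linear MDPs. Huang et al. (2022), Qiao and Wang (2023) and Barnea et al. (2026) study the number of rounds. These works do not bound the information that the planner needs.

**Communication and memory.** Ziomek et al. (2022) and Salgia and Chi (2024) prove communication lower bounds for a fixed reward. Liang et al. (2026) obtain logarithmic communication in reward-aware linear MDPs. George John et al. (2024) note that least-squares value iteration stores the features of every action at every visited state, and they trade this memory against regret.

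**The size of world models.** Value-equivalent models keep only what planning requires (Grimm et al., 2020). Richens et al. (2025) show that a sufficiently general agent must encode its transitions. Harwood et al. (2026) measure the information in one optimal tabular policy. We know of no earlier bound on the necessary size of a reward-free model of a linear MDP.

**Subspace sketches.** The closest technical work is Li, Wang and Woodruff (2021), discussed in Section 3. Our sampling scheme builds on Lewis (1978), Talagrand (1990) and Cohen and Peng (2015). Our use of total variance follows Azar et al. (2013).

### 1.2 Notation

We write $[n]=\{1,\dots,n\}$ and $\iota=\log(dH/\epsilon)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. A tilde hides powers of $\log(AdH/\epsilon)$. We assume $d,H\ge2$ and $\epsilon\le1$.

## 2 Preliminaries

**Linear MDPs.** There are $A$ actions, a horizon $H$ and a fixed initial state. We write $z=(x,a)$ for a state–action pair. A known feature map $\phi$ with $\|\phi(z)\|\le1$ gives
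$$P_h(\cdot\mid z)=\langle\phi(z),\mu_h\rangle,\qquad r_h(z)=\langle\phi(z),\theta_h\rangle\in[0,1].$$
Here $\|\theta_h\|\le\sqrt d$, and the vector of total variations of the $d$ signed measures $\mu_h$ has norm at most $\sqrt d$. Policies are Markov and may be randomized. We write $\mathrm{SubOpt}(\pi;r)=V_1^*-V_1^\pi$, evaluated at the initial state.

This is the usual normalization, and it includes tabular MDPs. Cisneros-Velarde et al. state the stronger condition $\int\|\mu_h(x)\|dx\le\sqrt d$, but use it only through $\|\int f\,d\mu_h\|\le\sqrt d\|f\|_\infty$. Under the stronger condition our upper bounds are unchanged. Padding with zero coordinates then gives our lower bounds with $\sqrt d$ in place of $d$.

**Admissible rewards.** Fix $R\in[1,H]$. A linear reward is *admissible* if $V_h^*(x)\le R$ for all $h,x$. The choice $R=H$ imposes no restriction, and $R=1$ bounds the total reward by one.

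**Summaries.** A *$b$-bit scheme* for $\phi$ consists of an encoder and a planner. The encoder maps the transitions to a string in $\{0,1\}^b$. The planner maps this string and a reward to a policy. The scheme is *$\epsilon$-accurate* if this policy has suboptimality at most $\epsilon$ for every MDP and every admissible reward. Let $\mathrm{Bits}(d,A,H,R,\epsilon)$ be the least $b$ that permits this for every feature map.

**Parallel protocols.** In a *randomized scheme*, the encoder and planner share a random seed, and the encoder may use further randomness. Any protocol in which the server receives $b$ bits before learning the reward, and then plans alone, is a randomized $b$-bit scheme.

**Linear Markov games.** In a zero-sum game the players have $A_1$ and $A_2$ actions, and $z=(x,a,a')$. A reward is admissible if every pair of policies has value at most $R$ from every state and step. Suboptimality is the duality gap.

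## 3 Warm Up: A Single Stage

The obstacle to compression is the maximum in the Bellman equation. If two actions have features $\phi_0\pm\psi$, the better one earns $\langle\phi_0,\theta\rangle+|\langle\psi,\theta\rangle|$. Averages of such absolute values can compute parity.

**Lemma 3.1.** For each integer $M\ge0$ there are distributions $\kappa^+,\kappa^-$ on $\{-1,\dots,M+1\}$ such that, for all $t\in\{0,\dots,M\}$,
$$\mathbb E_{\tau\sim\kappa^+}|t-\tau|-\mathbb E_{\tau\sim\kappa^-}|t-\tau|=\frac{(-1)^t}{M+1}.$$

Fix integers $D\ge1$ and $m\ge0$. Put $Z=2^m$ and $M=m+2$. A *table* is an array of bits $y_{j,i,w}$, with $j,i\in[D]$ and $w\in\{0,1\}^m$. For a query $(j,v,u)\in[D]\times\{0,1\}^D\times\{0,1\}^m$, define
$$F_y^\pm(j,v,u)=\mathbb E\,\big|y_{j,i,w}+v_i+\langle w,u\rangle-\tau\big|,$$
where $i,w$ are uniform and $\tau\sim\kappa^\pm$. The expression inside the absolute value is the inner product of $(y_{\cdot,i,w},e_i,w,-\tau)$ and $(e_j,v,u,1)$, in dimension $2D+m+1$.

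Let $Y=(-1)^y$ entrywise. Let $U$ be the orthogonal Walsh–Hadamard transform in the last index:
$$(UY)_{j,i,u}=Z^{-1/2}\sum_w(-1)^{\langle w,u\rangle}Y_{j,i,w}.$$
Lemma 3.1 gives
$$F_y^+(j,v,u)-F_y^-(j,v,u)=\frac{1}{(m+3)D\sqrt Z}\sum_{i=1}^D(-1)^{v_i}(UY)_{j,i,u}.\tag{1}$$

**Theorem 3.2 (One stage).** Let $N=D^2Z$ and suppose $200\epsilon(m+3)\sqrt Z\le1$. Any fixed pair of functions approximates $(F_y^+,F_y^-)$ within $\epsilon$ on all queries for at most $2^{N/2}$ of the $2^N$ tables.

Thus one Bellman backup can already hold $\tilde\Omega(D^2/\epsilon^2)$ bits.

**Comparison to Li, Wang and Woodruff (2021).** They use Fourier analysis on a cube of dimension about $\log(1/\epsilon)$ to show that sketching $x\mapsto\|Bx\|_1$ needs $\tilde\Omega(d/\epsilon^2)$ bits. We borrow that idea, and we obtain a second factor $d$ from the indices $i$ and $j$. Each $F_y^\pm$ is a normalized $\ell_1$ norm bounded by $m+3$ on the queries. So Theorem 3.2 also gives, for $p=1$ and $d\ge C\log(1/\epsilon)$, the for-all bound $\tilde\Omega(d^2/\epsilon^2)$ that they conjecture. We claim no priority for this special case.

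## 4 Summarizing Reward-Free Exploration: A Replay Buffer Is Near-Optimal

### 4.1 Markov Decision Processes

We first choose coordinates, using a barycentric spanner (Awerbuch and Kleinberg, 2008). We may assume that the features span $\mathbb R^d$. Choose $z_1,\dots,z_d$ for which $|\det(\phi(z_1),\dots,\phi(z_d))|$ is at least half its supremum, and use their features as a basis. In these coordinates,
$$\|\phi(z)\|_\infty\le2,\qquad\mu_h^{(k)}=P_h(\cdot\mid z_k),\qquad\theta_h\in[0,1]^d.$$
Let $\nu_h$ be the Lewis measure of $\mu_h$, given by Lemma A.1, and let $\xi_h=d\mu_h/d\nu_h$.

**Algorithm 1 (Compression).** For each $h\in[H]$:

1. Draw $x_{h,1},\dots,x_{h,n}$ independently from $\nu_h$, and set $m_h=\frac1n\sum_i\xi_h(x_{h,i})$.
2. Repeat the draw until $\langle\phi(z),m_h\rangle\in[1/2,3/2]$ for all $z$.
3. Store $\xi_h(x_{h,i})$ and $\phi(x_{h,i},a)$ for all $i,a$, using $O(\iota)$ bits per entry.

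**Algorithm 2 (Planning).** Set $\hat V_{H+1}=0$. For $h=H,\dots,1$, compute
$$w_h=\frac1n\sum_i\xi_h(x_{h,i})\hat V_{h+1}(x_{h,i}),\qquad\hat Q_h(z)=\langle\phi(z),\theta_h\rangle+\frac{\langle\phi(z),w_h\rangle}{\langle\phi(z),m_h\rangle}.$$
Let $\hat V_h(x)$ be $\max_a\hat Q_h(x,a)$ clipped to $[0,R]$. Return the greedy policy, with $(\theta_h,w_h,m_h)$ rounded to $O(\iota)$ bits per entry.

**Theorem 4.1 (Upper bound).** Take $n=\Theta(dHR(d+R)\iota^3/\epsilon^2)$ with a large enough constant. With probability at least $1/2$ over Algorithm 1, Algorithm 2 has suboptimality at most $\epsilon$ for all admissible rewards simultaneously. Consequently,
$$\mathrm{Bits}(d,A,H,R,\epsilon)=O\!\left(\frac{Ad^2H^2R(d+R)\,\iota^4}{\epsilon^2}\right).$$

**The factor $d+R$.** A union bound over value functions at every step would give $dR$ in place of $d+R$. We avoid it by splitting the value function into components of magnitude $1,2,4,\dots,R$. The component of magnitude $L$ needs $O(d)$ new parameters only once every $L$ steps, and its total variance is $O(LR)$.

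The summary can also be formed from data. Put $\iota_0=\log(dKHP/\delta)$ and
$$\epsilon_{K,P}=\sqrt{\frac{d^3H^6\iota_0^2}{KP}}+\frac{\sqrt{d^4H^6\iota_0}}{K}\log\Big(1+\frac{KP}{d}\Big).$$

**Corollary 4.2 (Single-policy exploration).** Let $R=H$ and $\epsilon_{K,P}\le\epsilon$. Run the exploration phase of RF-POLSVI with $P$ agents for $K$ episodes. From the trajectories alone one can form a summary of the size in Theorem 4.1 such that, with probability at least $1-3\delta$, Algorithm 2 has suboptimality $O(\epsilon)$ for all linear rewards.

Planning takes a number of arithmetic operations linear in the length of the summary. We do not claim that the summary can be formed efficiently.

### 4.2 Zero-Sum Markov Games

For games, store the features of all joint actions. In Algorithm 2, replace the maximum by the value of the matrix game $\hat Q_h(x,\cdot,\cdot)$, and return equilibrium strategies.

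**Theorem 4.3 (Upper bound for games).** Linear zero-sum Markov games have $\epsilon$-accurate schemes with $O(A_1A_2d^3H^2R^2\iota^2/\epsilon^2)$ bits.

### 4.3 Lower Bound for Reward-Free Summaries

**Theorem 4.4 (Lower bound).** Let $A\ge3$, $\epsilon\le10^{-6}$, $d\ge C\log(AH/\epsilon)$ and $H\ge2\log_2d$. Each statement below holds for some feature map on a finite state space.

(a) Suppose that, for every MDP, a randomized $b$-bit scheme has probability at least $1/2$ of being $\epsilon$-accurate for all admissible rewards. Then
$$b\ge\frac{c\,Ad^3H^2R}{\epsilon^2\iota^7}.$$

(b) Suppose only that its expected suboptimality is at most $\epsilon$ for each MDP and each fixed admissible reward. Then
$$b=\tilde\Omega\big(AdH^2R(d+R)/\epsilon^2\big).$$

(c) For zero-sum games with $A_1\ge3$, statement (a) holds with $A=A_1A_2$.

**Near-optimality.** Under these conditions, Theorems 4.1 and 4.4 give
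$$\mathrm{Bits}(d,A,H,R,\epsilon)=\tilde\Theta\big(Ad^3H^2R/\epsilon^2\big)\qquad\text{whenever }R\le d.$$
For $R>d$ our bounds do not match. They differ by a factor $\tilde O(\min\{d,R/d\})$, which is at most $\tilde O(\sqrt H)$. For games they match when $R=1$.

**Comparison to Cisneros-Velarde et al. (2023).** When its base term dominates, RF-POLSVI uploads $\tilde O(Ad^4H^7/\epsilon^2)$ bits of features. No coordinated protocol can improve the dependence on $A$ or $\epsilon$, however many policies and samples it uses.

**Comparison to Wagenmaker et al. (2022).** Their $\tilde O(d^2H^5/\epsilon^2)$ episodes, to leading order, occupy $\tilde O(Ad^3H^6/\epsilon^2)$ bits. This uncompressed dataset is therefore optimal in $A$, $d$ and $\epsilon$. Their equivalence between reward-free and reward-aware RL does not extend from samples to bits: for a known reward, $O(dH\iota)$ bits describe the weights of $Q^*$ accurately enough. Part (a) also permits $A=e^{cd}$, in which case the summary must be exponentially long in $d$.

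## 5 Conclusion

Linear structure makes each planning problem small, but a model that supports all linear rewards must be nearly as large as a dataset. A weighted replay buffer attains the optimal size.

Three questions remain. What is the exact rate when $R>d$? Can an optimal summary be computed from data in polynomial time? Can a protocol attain the optimal upload and a linear speedup together? Corollary 4.2 gives the optimal storage with parallel exploration, but it gives the optimal upload only when one agent does all the exploring.

## Appendix A. Useful Technical Results

**Lemma A.1 (Lewis, 1978).** Let $E$ be a $d'$-dimensional space of finite signed measures. There is a probability measure $\nu$ dominating them all, such that their densities have a basis $g=(g_1,\dots,g_{d'})$ that is orthonormal in $L^2(\nu)$ and satisfies $\|g(x)\|^2=d'$ almost everywhere.

Fix a step and drop its index. Apply the lemma to the span of the measures $\mu^{(k)}$, so that $d'\le d$. The density of $P(\cdot\mid z)$ is $p_z=\langle\phi(z),\xi\rangle=\langle\alpha_z,g\rangle$ for some $\alpha_z$. By separability we may discard one null set and assume that every $p_z$ is nonnegative. Since
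$$\|\alpha_z\|^2=\mathbb E_\nu p_z^2\le\|p_z\|_\infty\le\sqrt d\,\|\alpha_z\|,$$
we have $\|\alpha_z\|\le\sqrt d$, $p_z\le d$ and $\xi\in[0,d]^d$.

For an independent sample from $\nu$, put $m(z)=\frac1n\sum_ip_z(x_i)$. Then
$$\mathbb E\sup_z|m(z)-1|^2\le d\;\mathbb E\Big\|\frac1n\sum_ig(x_i)-\mathbb E_\nu g\Big\|^2\le\frac{d^2}n.$$
So for $n\ge8d^2$, Algorithm 1 accepts a draw with probability at least $1/2$. The accepted sample defines a probability kernel
$$\hat Pf(z)=\frac1{n\,m(z)}\sum_ip_z(x_i)f(x_i).$$
Let $\mathrm{sd}_z(f)$ be the standard deviation of $f$ under $P(\cdot\mid z)$.

**Lemma A.2 (Variance-sensitive sampling).** Let $n\ge8d^2$ and $t\ge\log n$, and fix $f$ with $|f|\le R$. With probability at least $1-e^{-t}$, for all $z$,
$$|(\hat P-P)f(z)|\le C\Big(\mathrm{sd}_z(f)\sqrt{\frac{dt}n}+\frac{Rdt}n\Big).\tag{2}$$

*Proof.* We use a weighted form of the projection argument for $\ell_1$ embeddings (see Cohen and Peng, 2015). Rescale so that $R=1$, and first ignore the redrawing.

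Let $q\in[-1,1]$ and $s\in(0,2]$ be multiples of $1/n$. There are at most $6n^2$ such pairs. For each, set
$$\omega=(f-q)^2+s^2,\qquad\Sigma=\mathbb E_\nu[\omega gg^\top]\succeq s^2I,$$
$$W=\frac1n\sum_ig(x_i)(f(x_i)-q)-\mathbb E_\nu[g(f-q)],\qquad X(x)=g(x)^\top\Sigma^{-1}W.$$

For fixed $x$, $X(x)$ is a centered average of independent terms. Each has magnitude at most $2d/s^2$ and second moment at most $g(x)^\top\Sigma^{-1}g(x)\le d/s^2$. Bernstein's inequality gives $\Pr(|X(x)|>\beta)\le2e^{-20t}$, where
$$\beta=C\Big(\frac1s\sqrt{\frac{dt}n}+\frac{dt}{ns^2}\Big).$$
By Markov's inequality and a union bound, $\nu\{|X|>\beta\}\le e^{-10t}$ for every pair $(q,s)$, except with probability $12n^2e^{-10t}\le e^{-t}/2$.

Given $z$, choose the pair with $|q-Pf(z)|\le1/n$ and $\mathrm{sd}_z(f)<s\le\mathrm{sd}_z(f)+1/n$. Then $\mathbb E_\nu[p_z\omega]\le3s^2$. By the definition of $\Sigma$,
$$m(z)\big(\hat Pf(z)-q\big)-\big(Pf(z)-q\big)=\langle\alpha_z,W\rangle=\mathbb E_\nu[p_z\omega X].$$
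Everywhere $p_z\le d$, $\omega\le8$ and $|X|\le4dn^2$. The right side therefore has magnitude at most $3s^2\beta+32d^2n^{-8}\le3s^2\beta+1/n$. As $m(z)\ge1/2$, we obtain $|(\hat P-P)f(z)|\le6s^2\beta+5/n$, which implies (2). Conditioning on acceptance at most doubles the failure probability. ∎

**Lemma A.3 (Total variance).** Fix a policy and functions with $|F_h|\le B$ and $F_{H+1}=0$. Define the drift $\mathrm{dr}_h(F)=F_h(x_h)-\mathbb E[F_{h+1}(x_{h+1})\mid x_h]$. Then
$$\mathbb E\sum_h\mathrm{dr}_h(F)=F_1(x_1),\qquad\mathbb E\sum_h\mathrm{sd}_{z_h}(F_{h+1})^2\le2B\,\mathbb E\sum_h|\mathrm{dr}_h(F)|.$$

*Proof.* The first sum telescopes. By shifting the index and applying Jensen's inequality, the second is at most $\mathbb E\sum_h\big(F_h(x_h)^2-\mathbb E[F_{h+1}(x_{h+1})\mid x_h]^2\big)$. Now factor each difference of squares. ∎

**Lemma A.4 (Counting).** Let $U$ be an orthogonal $N\times N$ matrix and $Y'\in\{\pm1\}^N$. At most $2^{N/2}$ vectors $Y\in\{\pm1\}^N$ satisfy $\|U(Y-Y')\|_1\le N/50$.

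*Proof.* Let $k=\lfloor N/50\rfloor$. Round $x=U(Y-Y')$ towards zero to get an integer vector $q$. Then $\|q\|_1\le k$ and $\|x-q\|_2^2\le\|x\|_1\le N/50$. There are at most $2^k\binom{N+k}k$ choices of $q$. Two vectors $Y$ with the same $q$ have squared distance at most $4N/50$, so they differ in at most $k$ entries. The count is thus at most
$$2^k\binom{N+k}k\sum_{i\le k}\binom Ni\le(2\cdot51e\cdot50e)^{N/50}\le2^{N/2}.\qquad∎$$

## Appendix B. Proofs of Lemma 3.1 and Theorem 3.2

For the lemma, let $g(t)=(-1)^t$ on $\{0,\dots,M\}$ and $g=0$ on the other integers. Put
$$\chi(\tau)=\tfrac12\big(g(\tau-1)-2g(\tau)+g(\tau+1)\big).$$
Then $\sum_\tau\chi(\tau)=0$. The three terms never have opposite signs, so $\sum_\tau|\chi(\tau)|=2(M+1)$. The second difference of $\tau\mapsto|t-\tau|$ is $2$ at $t$ and $0$ elsewhere. Summation by parts gives $\sum_\tau\chi(\tau)|t-\tau|=g(t)$. Take $\kappa^\pm$ to be the positive and negative parts of $\chi$, divided by $M+1$.

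For the theorem, suppose $y$ and $y'$ share an approximation. Then their left sides in (1) differ by at most $4\epsilon$. For each $(j,u)$, choose $v$ so that $(-1)^{v_i}$ is the sign of $(U(Y-Y'))_{j,i,u}$. Summing over $(j,u)$ gives
$$\|U(Y-Y')\|_1\le4\epsilon(m+3)\sqrt Z\,N\le N/50.$$
Apply Lemma A.4. ∎

Choosing the query to match the signs of the error is familiar from lower bounds for cut sketches (Andoni et al., 2016).

## Appendix C. Proof of Theorem 4.1

Our choice of $n$ satisfies $n\ge C_1dHR(d+R)\log^3n/\epsilon^2$, where $C_1$ is a large constant. Hats denote the quantities of Algorithm 2 without rounding. Thus $\hat Q_h=r_h+\hat P_h\hat V_{h+1}$.

**Step 1: Decomposition by magnitude.** Let $\mathcal T_hf(x)=\max_a\hat P_hf(x,a)$. This operator is monotone, commutes with adding constants, and is nonexpansive in the supremum norm. For every linear reward,
$$\mathcal T_h\hat V_{h+1}\le\hat V_h\le1+\mathcal T_h\hat V_{h+1}.\tag{3}$$

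For $0\le j\le J=\lfloor\log_2R\rfloor$, define the next checkpoint $e_j(h)=\min\{2^j\lceil h/2^j\rceil,H+1\}$. With $e=e_j(h)$, set
$$G_h^j=\mathcal T_h\cdots\mathcal T_{e-1}\hat V_e.$$
This is the value obtained by ignoring rewards until the checkpoint. In particular $G^0=\hat V$. By (3),
$$0\le G_h^j\le\hat V_h\le G_h^j+2^j,\qquad G_h^j\ge\mathcal T_hG_{h+1}^j.\tag{4}$$
The last inequality is an equality if $e_j(h)>h$. Otherwise it follows from $G_h^j=\hat V_h\ge\mathcal T_h\hat V_{h+1}$.

Put $D^j=G^j-G^{j+1}$ for $j<J$, and $D^J=G^J$. Then $\hat V=\sum_jD^j$ and $|D_h^j|\le2^{j+1}$.

**Step 2: One event for all rewards.** Let $\zeta_h(f)$ be the least $t\ge\log n$ for which (2) holds at step $h$ for all $z$. Integrating the tail in Lemma A.2 gives $\mathbb Ee^{\zeta_h(f)/2}\le n$.

Samples at different steps are independent. Suppose each $f_h$ is bounded by $R$ and depends only on samples at steps after $h$. Successive conditioning then gives, for any set $I$ of steps,
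$$\Pr\Big(\sum_{h\in I}\zeta_h(f_h)>2|I|\log n+2t\Big)\le e^{-t}.\tag{5}$$

The function $\hat V_e$ is determined by $m_e$ and by $(\theta_e,w_e)\in[0,1]^d\times[0,dR]^d$. A fixed grid of spacing $1/(6dn)$ on these parameters gives $n^{O(d)}$ functions that approximate every possible $\hat V_e$ within $1/n$. These functions depend only on the sample at step $e$. For $e=H+1$ we use only the zero function.

For each $j$, group the steps $h$ by the value of $e_j(h+1)$, which also determines $e_{j+1}(h+1)$. There are at most $3H/2^j$ groups. Within a group, every $D_{h+1}^j$ is computed from the same two checkpoint functions, or from one if $j=J$.

Replace these checkpoint functions by their grid approximations, and call the result $\bar D_{h+1}^j$. It is bounded by $R$ and lies within $2/n$ of $D_{h+1}^j$. For fixed grid points it depends only on samples after step $h$.

Apply (5) with $t=Cd\log n$ to every level, group and pair of grid points. With probability at least $1/2$, for every reward and every $j$, the numbers $\zeta_{j,h}=\zeta_h(\bar D_{h+1}^j)$ satisfy
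$$\sum_h\zeta_{j,h}\le C\big(H+dH/2^j\big)\log n.\tag{6}$$
After enlarging $C$ to absorb the error $2/n$, inequality (2) holds for $D_{h+1}^j$ with $t=\zeta_{j,h}$. We now work on this event.

**Step 3: Error along any policy.** Fix a reward and a policy. With expectations taken in the true MDP, put
$$\Delta=\sum_j\mathbb E\sum_h\big|(\hat P_h-P_h)D_{h+1}^j(z_h)\big|.$$
By (4), the negative part of $\mathrm{dr}_h(G^j)$ is at most $\mathbb E\big[|(\hat P_h-P_h)G_{h+1}^j(z_h)|\mid x_h\big]$. Since $G^j=\sum_{j'\ge j}D^{j'}$, these negative parts have expected sum at most $\Delta$. The drifts themselves have expected sum at most $R$. Hence $\mathbb E\sum_h|\mathrm{dr}_h(G^j)|\le R+2\Delta$, and Lemma A.3 gives
$$\mathbb E\sum_h\mathrm{sd}_{z_h}(D_{h+1}^j)^2\le2^{j+3}(R+2\Delta).$$

Combine this with (2) and (6), using Cauchy–Schwarz and $2^j\le R$:
$$\Delta\le C(J+1)\left[\sqrt{\frac{dH(d+R)(R+2\Delta)\log n}n}+\frac{Rd^2H\log n}n\right]\le\frac{C\epsilon}{\sqrt{C_1}}(1+\Delta).$$
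For large $C_1$ this yields $\Delta\le\epsilon/4$. So for every reward and policy,
$$\mathbb E\sum_h\mathrm{err}_h(z_h)\le\epsilon/4,\qquad\text{where }\mathrm{err}_h=|(\hat P_h-P_h)\hat V_{h+1}|.\tag{7}$$

**Step 4: Rounding and suboptimality.** Round to multiples of $\eta_0=c\epsilon/(dRH)^2$. An error in the values at the stored states passes through $\hat P_h$ without growing. Rounding the weights, features and parameters changes each inner product by $O(d^2R\eta_0)$. The exact denominator is at least $1/2$ and the exact ratio is at most $R$. Each step therefore adds error $O(d^2R^2\eta_0)$. So the computed action values are within $\eta=\epsilon/(8H)$ of $\hat Q_h$ everywhere.

The returned policy $\hat\pi$ satisfies $\hat V_h(x)\le\hat Q_h(x,\hat\pi_h(x))+2\eta$. Telescoping along $\hat\pi$ and using (7) gives $\hat V_1-V_1^{\hat\pi}\le\epsilon/2$.

For an admissible reward, $V_h^*\le\hat V_h$ wherever clipping occurs. Hence, with $z=(x,\pi_h^*(x))$,
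$$(V_h^*-\hat V_h)^+(x)\le P_h(V_{h+1}^*-\hat V_{h+1})^+(z)+\mathrm{err}_h(z).$$
By (7), $V_1^*-\hat V_1\le\epsilon/4$. Thus $\mathrm{SubOpt}(\hat\pi;r)\le\epsilon$.

The summary has $Hn(A+1)d$ entries of $O(\iota)$ bits. A deterministic encoder chooses any sample in the good event. ∎

## Appendix D. Proof of Corollary 4.2

Return to the original coordinates. Let $\Lambda_h$ be the identity plus the sum of $\phi\phi^\top$ over the data at step $h$. Put $u_h=\min\{\beta\|\phi\|_{\Lambda_h^{-1}},H\}$, with $\beta=c_\beta dH\sqrt{\iota_0}$ as in RF-POLSVI. In proving their Theorem 4.1, Cisneros-Velarde et al. show that, with probability at least $1-2\delta$,
$$\sup_\pi\mathbb E_\pi\sum_hu_h(z_h)\le C\epsilon_{K,P}.\tag{8}$$

Because of rounding, each decision rule returned by Algorithm 2 lies in a fixed set $\Pi$ with $\log|\Pi|=O(d\iota)$. Let $\mathcal F$ consist of the functions $x\mapsto\langle\phi(x,\pi(x)),w\rangle$ clipped to $[0,H]$, with $\pi\in\Pi$ and $\|w\|\le2H\sqrt d$. It contains the value functions of every policy in $\Pi^H$, in every linear MDP with these features (Jin et al., 2020, Proposition 2.3 and Lemma B.1). Its covering number $\mathcal N$ at scale $1/(KP)$ satisfies $\log\mathcal N=O(d\iota_0)$.

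Lemma D.4 of Jin et al. shows that, with probability at least $1-\delta$, for all $h$ and $f\in\mathcal F$,
$$\Big\|\sum_i\phi(z_i)\big(f(x_i')-P_hf(z_i)\big)\Big\|_{\Lambda_h^{-1}}^2\le CH^2\big(d\log(1+KP)+\log(H\mathcal N/\delta)\big).$$
The sum runs over the transitions $(z_i,x_i')$ observed at step $h$. The ridge bias is at most $H\sqrt d\,\|\phi(z)\|_{\Lambda_h^{-1}}$. So the ridge estimate of $P_hf(z)$ has error at most $C\beta\|\phi(z)\|_{\Lambda_h^{-1}}$ for all $h,f,z$.

Choose any linear MDP $\mathcal M'$ that agrees with the ridge estimates to this accuracy. One exists, since the true MDP $\mathcal M$ does. Output an $\epsilon$-accurate summary of $\mathcal M'$.

We have $|(P_h-P_h')f|\le Cu_h$ on $\mathcal F$. Telescoping in $\mathcal M$ and using (8), every policy in $\Pi^H$ has the same value in $\mathcal M$ and $\mathcal M'$ up to $C\epsilon$, for every linear reward. Theorem 4.1, applied to $\mathcal M$, shows that $\Pi^H$ contains an $\epsilon$-optimal policy for $\mathcal M$. The planner's output lies in $\Pi^H$ and is $\epsilon$-optimal for $\mathcal M'$. It is therefore $O(\epsilon)$-optimal for $\mathcal M$. ∎

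## Appendix E. Proof of Theorem 4.3

Take $n=O(d^2HR^2\iota/\epsilon^2)$ with $n\ge C_1d^2HR^2\log n/\epsilon^2$. The value of a matrix game is nonexpansive in its entries, so the grid and rounding arguments of Appendix C still apply. By a union bound over steps and grid points, with probability at least $1/2$, inequality (2) holds for every possible $\hat V_{h+1}$ with $t=Cd\log n$.

Let $(\hat\pi,\hat\pi')$ be the output. For a pair of policies, put $\Delta=\mathbb E\sum_h\mathrm{err}_h(z_h)$.

- If the maximizer uses $\hat\pi$, then $\mathrm{dr}_h(\hat V)\le\mathbb E[r_h+\mathrm{err}_h\mid x_h]+2\eta$.
- If the minimizer uses $\hat\pi'$, then $\mathrm{dr}_h(\hat V)\ge-\mathbb E[\mathrm{err}_h\mid x_h]-2\eta$.

The drifts have expected sum in $[0,R]$. In both cases, therefore, $\mathbb E\sum_h|\mathrm{dr}_h(\hat V)|\le C(R+\Delta)$. Lemmas A.2 and A.3 give
$$\Delta\le C\sqrt{\frac{d^2HR(R+\Delta)\log n}n}+\frac{CRd^2H\log n}n,$$
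so $\Delta\le\epsilon/4$.

The two recursions of Step 4, each with slack $2\eta$ per step, show that $\hat\pi$ earns at least $\hat V_1-\epsilon/2$ against every opponent and $\hat\pi'$ concedes at most $\hat V_1+\epsilon/2$. The summary has $O(HnA_1A_2d\iota)$ bits. ∎

## Appendix F. Proof of Theorem 4.4

### F.1 The hard instances

**Parameters.** Let $D$ be the largest power of two at most $d/C_0$, for a large constant $C_0$. A *stage* has $\ell=\log_2D+2$ steps. Put
$$T_0=\lfloor H/\ell\rfloor,\quad B=\min\{\lfloor R\rfloor,T_0\},\quad L=\lfloor T_0/B\rfloor,\quad T=BL,\quad G=2L,\quad A'=\Big\lfloor\frac{A-1}2\Big\rfloor.$$
The first $T$ stages form $B$ *blocks* of $L$ stages each. Let $m\ge0$ be the largest integer with
$$25600\,\epsilon\,(m+3)(m+12)\,2^{m/2}\le B.\tag{9}$$
It exists because $\epsilon\le10^{-6}$. Put $Z=2^m$ and $\lambda=1/(32(m+12))$.

An instance is a table of bits $y_{s,k,g,a,j,i,w}$, indexed by
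$$s\in[T],\quad k,j,i\in[D],\quad g\in[G],\quad a\in[A'],\quad w\in\{0,1\}^m.$$
We have $T\ge cH/\iota$, $B\ge cR/\iota$ and $Z\ge cB^2/(\epsilon^2\iota^4)$. So the number of bits in the table is
$$N=TGA'D^3Z\ge\frac{c\,Ad^3H^2R}{\epsilon^2\iota^7}.\tag{10}$$

**States and transitions.** There are three kinds of states, none of which depends on $y$:

- the internal nodes of a complete binary tree with $2D$ leaves, labelled $(k,\sigma)\in[D]\times\{\pm1\}$;
- an idle state;
- *offers*, which are all tuples $(k,\sigma,g,i,w,\tau,\bar y)$ with $\tau\in\{-1,\dots,m+3\}$ and $\bar y\in\{0,1\}^{A'\times D}$.

The initial state is the root. At a tree node, action 1 goes left and all other actions go right. The edge into leaf $(k,\sigma)$ in stage $s$ leads to a random offer. In this offer, $g,i,w$ are uniform, $\tau\sim\kappa^\sigma$, and $\bar y_{a,j}=y_{s,k,g,a,j,i,w}$.

The offer occupies the last step of the stage. The $2A'$ actions $(a,\varsigma)\in[A']\times\{\pm1\}$ *accept* it, and the others *decline* it. Declining leads to the root for the next stage. Accepting leads to the idle state until the block ends. At the end of a block, offers and the idle state all lead to the root. Every unspecified transition leads to the idle state.

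**Rewards.** By the Gilbert–Varshamov bound, there are codewords $c_{k,g}$ and $c_a$ in $\{\pm1\}^q$, with $q=O(\log(ADG))$, such that distinct words in each family have relative Hamming distance $\mathrm{dist}\ge1/4$.

A *query* consists of indices $(k^*,g^*,a^*,j^*)$, a vector $u\in\{0,1\}^m$, and, for each stage, a vector $v_s\in\{0,1\}^D$ and a threshold $\gamma_s\in[-1,1]$. At the last step of stage $s$, accepting with $(a,\varsigma)$ pays
$$\frac{31}{32}-\frac12\mathrm{dist}(c_{k,g},c_{k^*,g^*})+\lambda\Big[\varsigma\big(\bar y_{a,j^*}+v_{s,i}+\langle w,u\rangle-\tau\big)-4\,\mathrm{dist}(c_a,c_{a^*})-\sigma\gamma_s\Big].\tag{11}$$
Declining at the last step of a block pays $7/8$. All other rewards are zero.

The term multiplied by $\lambda$ contributes at most $1/32$ in magnitude. Call an offer *active* if $(k,g)=(k^*,g^*)$. Accepting pays an amount in $[15/16,1]$ at an active offer, and an amount in $[0,7/8]$ at any other. From any state, at most one positive reward is collected per block. So every query is admissible.

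**Linearity.** Use one routing coordinate for each tree edge, and one each for accepting, declining and idling. Give a state–action pair the feature $(e,\psi)/4$, where $e$ is the unit vector of its routing coordinate. Set $\psi=0$ except for accepting actions, where
$$\psi=\Big(1,\ \frac{c_{k,g}}{\sqrt q},\ \frac{c_a}{\sqrt q},\ \frac{\varsigma\bar y_{a,\cdot}}{\sqrt D},\ \varsigma e_i,\ \frac{\varsigma w}{\sqrt D},\ \frac{\varsigma\tau}{m+3},\ \sigma\Big).$$
The assumption on $d$ gives $q,m\le D$. So the dimension is $O(D)$ and the features have norm at most one.

On each routing coordinate, let $\mu_h$ be four times the required next-state distribution. On the other coordinates, let it be zero. Since $\mathrm{dist}(c,c')=(1-\langle c,c'\rangle/q)/2$, the reward (11) is linear in $\psi$, with a coefficient vector of norm $O(\sqrt D)$. For large $C_0$, padding with zeros gives a linear MDP of dimension $d$ that meets all the norm conditions. The feature map does not depend on $y$.

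### F.2 The loss of a policy

Fix a query. At an active offer, choosing $a\ne a^*$ gains at most $\lambda$ through $\bar y$ and loses at least $\lambda$ through the distance term. So the best payoff uses $a=a^*$ and the better sign $\varsigma$. Let $f_s^\sigma$ be its mean over the active offers from leaf $(k^*,\sigma)$ in stage $s$. By (1),
$$f_s^+-f_s^-=\lambda\big(\delta_s(y)-2\gamma_s\big),\qquad\delta_s(y)=\frac{\sum_i(-1)^{v_{s,i}}(UY)_{s,k^*,g^*,a^*,j^*,i,u}}{(m+3)D\sqrt Z}.$$
Note that $|\delta_s(y)|\le1$.

A policy $\pi$ induces a distribution $p_s$ over leaves when it starts stage $s$ at the root. This distribution depends only on $\pi$. Put $o_s=p_s(k^*,+)-p_s(k^*,-)$.

**Lemma F.1.** For every policy, table and query,
$$\mathrm{SubOpt}(\pi;r)\ge\frac\lambda{4G}\sum_{s=1}^T\Big(|\delta_s(y)-2\gamma_s|-o_s\big(\delta_s(y)-2\gamma_s\big)\Big).\tag{12}$$

*Proof.* Fix any behaviour in the tree. Consider the rule that accepts exactly the active offers, using the best action. The probability of meeting an active offer in the rest of a block is at most $L/G=1/2$. Under this rule, the value of declining, counted within the block, therefore lies in $[7/8,15/16]$. By backward induction the rule is optimal at every offer. We may thus assume that $\pi$ follows it. Then $\pi$ starts each stage at the root with probability at least $1/2$.

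Let $W_s\in[7/8,15/16]$ be the optimal within-block value of declining in stage $s$. The optimal within-block value of leaf $(k^*,\sigma)$ is $W_s+(f_s^\sigma-W_s)/G\ge W_s$. For every other leaf it is $W_s$. So every leaf except the better of $(k^*,\pm)$ loses at least $|f_s^+-f_s^-|/G$.

The policy chooses such a leaf with probability at least $\big(1-o_s\operatorname{sign}(f_s^+-f_s^-)\big)/2$. Now sum over stages, using the identity $\mathrm{SubOpt}(\pi;r)=\mathbb E_\pi\sum_h\big(V_h^*(x_h)-Q_h^*(z_h)\big)$. ∎

### F.3 Proof of part (a)

Fix the seed and a summary. Suppose that the planner is $\epsilon$-accurate on all queries for both $y$ and $y'$.

Given $(k^*,g^*,a^*,j^*,u)$, choose each $v_{s,i}$ to match the sign of the corresponding entry of $U(Y-Y')$. Then choose $\gamma_s=(\delta_s(y)+\delta_s(y'))/4$. The planner returns the same policy for both tables. When we add the two instances of (12), the terms with $o_s$ cancel, leaving
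$$2\epsilon\ge\frac\lambda{4G(m+3)D\sqrt Z}\sum_{s,i}\big|(U(Y-Y'))_{s,k^*,g^*,a^*,j^*,i,u}\big|.$$
Sum over $(k^*,g^*,a^*,j^*,u)$, and use $G/T=2/B$ and (9):
$$\frac{\|U(Y-Y')\|_1}N\le\frac{16\epsilon(m+3)\sqrt Z}{\lambda B}\le\frac1{50}.$$

By Lemma A.4, each summary serves at most $2^{N/2}$ tables. For a uniformly random table, the success probability is therefore at most $2^{b-N/2}$. Hence $b\ge N/2-1$, and (10) completes the proof. ∎

### F.4 Proof of part (b)

Let the index $i$ take a single value, and use only queries with $v_s=0$ and $\gamma_s=0$. The factor $D$ in $\delta_s$ disappears, and now $N=TGA'D^2Z$.

Collect the numbers $o_s$ for all queries into a vector $o\in[-1,1]^N$, indexed like $UY$. For a uniformly random table, (12) and (9) give
$$\mathbb E\big[\|UY\|_1-\langle o,UY\rangle\big]\le N/100.$$
Each entry of $UY$ has second moment $1$ and fourth moment at most $3$. By Hölder's inequality, $\mathbb E\|UY\|_1\ge N/\sqrt3$.

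Given the seed, $o$ takes at most $2^b$ values. For each of them, $\langle o,UY\rangle$ is sub-Gaussian with variance proxy $N$. So $\mathbb E\langle o,UY\rangle\le\sqrt{2Nb\log2}$. It follows that
$$b\ge N/5=\tilde\Omega(Ad^2H^2R/\epsilon^2).$$

For the other term, also let $j$ take a single value. Use one block, consisting of the stages that fit in the first $\lfloor H/2\rfloor$ steps. Every trajectory then receives exactly one payoff. This payoff has the form $\langle\psi',\theta'\rangle$ with $\psi',\theta'\in[-1,1]^{q'}$ and $q'=O(\log(AdH/\epsilon))$. Here $\psi'$ depends only on the state–action pair, and $\theta'$ depends only on the query, not on the stage.

We now delay this payoff. Add absorbing states $(l,\pm)$ for $l\in[q']$, each with its own routing coordinate. In place of the payoff, move to $(l,\pm)$ with probability $(1\pm\psi_l')/(2q')$. Accepting actions use this mixture of routing coordinates as their feature. For the final decline, the mixture is built into $\mu_h$. Let coordinate $(l,\pm)$ pay $(1\pm\theta_l')/2$ in each of the last $R'=\min\{\lfloor R\rfloor,\lfloor H/2\rfloor\}$ steps.

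This is again a linear MDP with admissible rewards. A policy of former value $V$ now has value $R'/2+R'V/(2q')$. So (12) is multiplied by $R'/(2q')$, and we may choose $m$ by (9) with $R'/(2q')$ in place of $B$. If no such $m$ exists, then $R=O(q')=O(d)$ and the first bound suffices. Otherwise the same argument gives
$$b\ge TGA'DZ/5=\tilde\Omega(AdH^2R^2/\epsilon^2).$$
Take whichever construction gives the larger bound. ∎

### F.5 Proof of part (c)

Use the construction of F.1 with $A'=\lfloor(A_1-1)/2\rfloor$. Index $y$ and $\bar y$ also by the minimizer's action $a'\in[A_2]$. Let the query name an action $a'^*$, and add $4\,\mathrm{dist}(c_{a'},c_{a'^*})$ inside the bracket in (11). This needs one more block in $\psi$. The choice of $\lambda$ and the normalization of the features leave room for it.

Transitions do not depend on $a'$. Choosing $a'\ne a'^*$ lowers the payoff by at most $\lambda$ through $\bar y$ and raises it by at least $\lambda$ through the distance term. So always playing $a'^*$ is a best response to every policy. The duality gap is therefore at least the maximizer's suboptimality in the MDP with $a'=a'^*$.

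The proof of part (a) now applies with $(a^*,a'^*)$ in place of $a^*$, and $N$ is multiplied by $A_2$. ∎
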